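# Finite-memory testing of many hypotheses with an order-optimal number of states

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how many states a time-invariant finite-state agent needs in order to identify one of $M$ distributions from i.i.d. samples with error probability $\delta$. Hellman and Cover answered this question for $M=2$ in 1970, and the general case has remained open. We determine the answer up to a constant factor for all hypothesis sets that have Lipschitz log-likelihoods and are not clustered, in the sense that a mean Riesz energy of order $s>3$ is bounded. The answer is $(M/D)\log(1/\delta)$, where $D$ is the *diameter* of the set; the distance between neighboring hypotheses does not appear. The condition holds for randomly drawn hypotheses in any regular family with at least four parameters, and the threshold $3$ cannot be lowered. We then extend the method to estimation. With $d\ge3$ parameters, accuracy $\varepsilon$ takes $\Theta(\varepsilon^{-d}\log(1/\delta))$ states, and the minimax squared error with $S$ states is $\Theta((\log S/S)^{2/d})$. A numerical example compares our agent with the natural alternatives.

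## I. Introduction

An agent that learns from a long stream of data usually cannot store the stream. Instead, it keeps a state, updates it after each observation, and bases its decisions on that state alone. The most basic model of such an agent is a randomized automaton with $S$ states whose update rule does not change with time. Learning with finite memory goes back to Robbins [1] and Cover [2]; see [3] for a survey.

For two hypotheses, the model is well understood. Hellman and Cover [4] showed that the optimal long-run error under equal priors is $1/(1+\gamma^{(S-1)/2})$, where $\gamma$ is the ratio of the largest to the smallest likelihood ratio. A counter approaches this value. Thus, two coins whose biases are bounded away from $0$ and $1$ and differ by $\Delta$ need about $\Delta^{-1}\log(1/\delta)$ states. Deterministic and adversarial versions of the binary problem are studied in [5], [6].

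Much less is known for $M>2$ hypotheses. An agent with a free clock needs only $M+1$ states [7], but a clock is itself an unbounded memory. For time-invariant agents, early work examined when a fixed memory allows arbitrarily small error [8], and treated special cases such as coins [9], [10]. More recently, a star-shaped memory with one counter per hypothesis was suggested in [11]. To our knowledge, even the order of the optimal memory has not been determined for many hypotheses in a family with several parameters and bounded likelihood ratios.

The same gap appears in estimation. For the bias of a coin, the minimax squared error is $\Theta(1/S)$ [12], even for deterministic agents [13]. This is much worse than the quantization limit $S^{-2}$, which is attainable for a Gaussian mean because the likelihood ratios are unbounded [14]. With $d$ parameters, estimating the coordinates one after another to accuracy $\varepsilon$ takes about $\varepsilon^{-(d+1)}$ states, whereas counting the possible outputs gives a lower bound of only $\varepsilon^{-d}$.

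The difficulty is that an automaton has no call stack. If it must remember one of $n$ values while it runs a test, then it needs $n$ copies of that test. A design that first locates the hypothesis roughly and then separates it from its neighbors therefore makes the most copies of its largest tests.

In this paper, we reverse this order. The agent runs its finest tests first and remembers only a parity of their answers. The hypotheses that remain are further apart, so the tests become smaller as the number of copies grows. Our main contribution is to show that the resulting agent is optimal up to a constant factor in the number of states, that is, up to $O(1)$ bits, whenever the hypotheses are not clustered. We also obtain the optimal rates for estimating $d\ge3$ parameters. Parity hashing [15], storing a quantity modulo a coarse lattice [16], and recovering digits from the least significant one upward [17] are familiar ideas elsewhere. What is new here is their use to control the number of copies of a sequential test.

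*Notation:* Logarithms are natural unless a base is shown, and $\|\cdot\|$ is the maximum norm. Sums over $\theta\ne\theta'$ in which both indices vary run over ordered pairs. The length of an interval $I$ is $|I|$. The letters $c$ and $C$ denote positive constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$.

## II. Background

### A. Threshold tests

All our agents are built from one component. Let $Y_1,Y_2,\dots$ be i.i.d. in $[0,1]$ with mean $\mu$.

**Definition 1.** The *threshold test* with threshold $v\in[0,1]$ and integer radius $K\ge1$ keeps a counter that starts at $0$. On observing $Y_t$, the counter increases by one with probability $(1+Y_t-v)/2$ and decreases by one otherwise. The test answers $1$ on reaching $K$ and $0$ on reaching $-K$. Its *correct answer* is $\mathbb 1\{\mu>v\}$.

The test occupies $2K-1$ states. Its counter is a simple random walk with drift $\mu-v$, so the gambler's ruin formulas give the following.

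**Lemma 1 (Based on [18, Ch. XIV]).** The test stops almost surely, and its mean duration is at most $\min\{K^2,K/|\mu-v|\}$. Its answer is incorrect with probability at most $e^{-2K|\mu-v|}$.

### B. Stationary distributions

The lower bounds use two standard facts. The second is the Markov chain tree theorem.

**Lemma 2 (See [4], [12]).** Let $Q$ be an irreducible transition matrix on a finite set, with stationary distribution $\zeta$.

1. For every nonempty proper subset $\mathsf U$ of the states,
$$\sum_{z\in\mathsf U,\,z'\notin\mathsf U}\zeta(z)Q(z,z')=\sum_{z\notin\mathsf U,\,z'\in\mathsf U}\zeta(z)Q(z,z')>0.$$
2. The probability $\zeta(z)$ is proportional to the sum, over spanning trees directed toward $z$, of the product of the entries of $Q$ on the edges of the tree.

## III. System model

### A. Finite-state agents

The observations $X_1,X_2,\dots$ take values in a measurable space $\mathsf X$. They are i.i.d. with law $P_\theta$ for an unknown $\theta\in\Theta$.

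**Definition 2.** An *$S$-state agent* consists of a set $\mathsf Z$ of $S$ states, an initial state $z_1$, an update kernel $f$, and an output kernel $g$. Its state evolves as $Z_{t+1}\sim f(\cdot\mid Z_t,X_t)$, and its output at time $t$ is drawn from $g(\cdot\mid Z_t)$.

Under $P_\theta$, the state is a Markov chain with transition matrix $Q_\theta(z,z')=\mathbb E_\theta[f(z'\mid z,X_1)]$. The long-run distributions of the state and of the output are
$$\zeta_\theta(z)=\lim_{n\to\infty}\frac1n\sum_{t=1}^n\mathbb P_\theta(Z_t=z),\qquad q_\theta(\cdot)=\sum_z\zeta_\theta(z)g(\cdot\mid z).$$
The agents that we construct stop in an absorbing state, so for them $q_\theta$ is the law of the final answer. Our lower bounds apply to all agents.

### B. Multiple hypothesis testing

Suppose that $|\Theta|=M\ge2$ and that the outputs lie in $\Theta$. The *error* of an agent is $\max_\theta\{1-q_\theta(\theta)\}$. Let $S(\delta)$ be the least number of states of an agent with error at most $\delta$. The error exponent per state is the reciprocal of $S(\delta)/\log(1/\delta)$ as $\delta\to0$. Our bounds hold for every $\delta\le1/3$, so they apply to both the upper and the lower limit.

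## IV. Main result

We use two assumptions. The first is needed for the constructions and the second for the lower bounds.

**Assumption 1.** There is a statistic $T\colon\mathsf X\to[0,1]^d$ whose mean determines the hypothesis. We index the hypotheses by this mean, so that $\Theta\subset[0,1]^d$ and $\mathbb E_\theta[T(X_1)]=\theta$.

**Assumption 2.** The laws $P_\theta$ are mutually absolutely continuous, and $|\log(dP_\theta/dP_{\theta'})|\le L\|\theta-\theta'\|$ for all $\theta,\theta'\in\Theta$.

On the alphabet $\{0,\dots,d\}$, Assumption 1 always holds, with $T$ the vector of indicators of the letters $1,\dots,d$. Assumption 2 then holds with $L=d/p_{\min}$ if all letter probabilities are at least $p_{\min}$.

Let $D=\max_{\theta,\theta'}\|\theta-\theta'\|$ be the diameter of $\Theta$. We measure clustering by the mean Riesz energy
$$\mathcal E_s=\frac1{M(M-1)}\sum_{\theta\ne\theta'}\left(\frac{D}{\|\theta-\theta'\|}\right)^{s}.$$
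This is an average over all pairs, so it can stay bounded while every hypothesis has very close neighbors.

**Theorem 1.** Let $0<\delta\le1/3$.

1. Under Assumption 1, for every $s>3$ there is a constant $C$, depending only on $s$ and $d$, such that
$$S(\delta)\le C\sqrt{\mathcal E_s}\;\frac MD\,\log\frac1\delta .$$
2. Under Assumptions 1 and 2,
$$S(\delta)\ge\frac1{2L}\,\frac MD\,\log\frac{1-\delta}{\delta}.$$

In particular, if $d$, $L$, and $\mathcal E_s$ are bounded for some fixed $s>3$, then $S(\delta)\asymp(M/D)\log(1/\delta)$ and the error exponent is of order $D/M$.

*Proof.* See Appendices A and B. ∎

The energy condition holds for typical hypothesis sets.

**Corollary 1.** Consider a family that satisfies Assumptions 1 and 2 with $d\ge4$. Let $\Theta$ consist of the first $M$ terms of an i.i.d. sequence of parameters with a bounded density. Then, almost surely, $S(\delta)\asymp M\log(1/\delta)$ for all large $M$ and all $\delta\le1/3$. The constants depend only on $d$, $L$, and the bound on the density.

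*Proof.* Take $s=7/2$. Since $s<d$, the mean of $\|\theta-\theta'\|^{-s}$ for two independent draws is finite. By the strong law for U-statistics [19], the average over pairs converges to this mean. Since $D\le1$ and $s>2$, the quantity $\sqrt{\mathcal E_s}/D$ is at most the square root of that average. Now apply Theorem 1. ∎

The next result shows that the threshold in Theorem 1 cannot be lowered.

**Proposition 1.** For every $s\in(1,3)$, there are arbitrarily large hypothesis sets on four letters, with $L$, $1/D$, and $\mathcal E_s$ bounded, such that $S(\delta)\ge cM^{4/(s+1)}\log(1/\delta)$ for all $\delta\le1/3$.

*Proof.* See Appendix C. ∎

**Remark 1.** Star-shaped memories are polynomially worse than the agent of Corollary 1. Consider an irreducible agent made of a hub and $M$ birth–death branches, where branch $\theta$ has $n_\theta$ states that all output $\theta$. By detailed balance, the stationary probability of a state on this branch, relative to the hub, is a product of at most $n_\theta$ ratios of transition probabilities. Each ratio changes by a factor of at most $e^{2L\|\theta-\theta'\|}$ between $P_\theta$ and $P_{\theta'}$. Hence error $\delta$ requires
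$$\left(\frac{1-\delta}{\delta}\right)^2\le\frac{q_\theta(\theta)\,q_{\theta'}(\theta')}{q_{\theta'}(\theta)\,q_\theta(\theta')}\le e^{2L\|\theta-\theta'\|(n_\theta+n_{\theta'})}.\tag{1}$$
Dividing $[0,1]^d$ into $\lfloor(M/2)^{1/d}\rfloor^d$ equal cubes shows that any $M$ points contain at least $M/4$ disjoint pairs at distance $O(M^{-1/d})$. So a star needs at least $cM^{1+1/d}\log(1/\delta)$ states for *every* hypothesis set.

## V. Finite-memory estimation

Now let $\Theta\subset[0,1]^d$ be possibly infinite, and let the output $\hat\theta$ lie in $[0,1]^d$. Let $S(\varepsilon,\delta)$ be the least number of states of an agent with $q_\theta(\|\hat\theta-\theta\|>\varepsilon)\le\delta$ for all $\theta$. Let $R(S)$ be the infimum, over $S$-state agents, of $\sup_\theta\int\|\hat\theta-\theta\|^2\,dq_\theta$.

Here we use evenly spaced thresholds. The parities are then the binary digits of a quantized version of $\theta$, and the agent learns the least significant digits first.

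**Theorem 2.** Let $d\ge3$ and $0<\delta\le1/3$.

1. Under Assumption 1, for every integer $N\ge2$ there is an agent with at most $C\,dN^d\log(d/\delta)$ states that stops and satisfies
$$\mathbb P_\theta\left(\|\hat\theta-\theta\|>\frac{1+1/d}{2N}\right)\le\delta\qquad\text{for all }\theta\in\Theta.$$
It uses at most $C\,d^3N^2\log^2(dN/\delta)$ observations on average. The constant $C$ is absolute.
2. Suppose also that Assumption 2 holds and that $\Theta$ contains a cube. Then, for all small $\varepsilon$ and all large $S$,
$$S(\varepsilon,\delta)\asymp\varepsilon^{-d}\log\frac1\delta,\qquad R(S)\asymp\left(\frac{\log S}{S}\right)^{2/d}.$$
The constants depend only on $d$, $L$, and the side of the cube.

*Proof.* See Appendix D. ∎

Thus, at fixed confidence, a distribution on a fixed alphabet of four or more letters can be learned with only $O(1)$ bits more than are needed to write down the answer. The sample size is near-optimal at the same time. For a coin, by contrast, squared error $\varepsilon^2$ takes about twice as many bits as the answer does [12].

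Theorem 2 also handles dense packings in dimension three, where the energy condition of Theorem 1 fails.

**Corollary 2.** Under Assumptions 1 and 2 with $d\ge3$, suppose that the hypotheses are $\Delta$-separated and that $M\ge c\Delta^{-d}$. Then $S(\delta)\asymp M\log(1/\delta)$.

*Proof.* Apply Theorem 2 with $N=\lceil2/\Delta\rceil$ and output the hypothesis nearest to $\hat\theta$. Theorem 1 gives the lower bound. ∎

**Remark 2.** For $d=2$, the construction in Appendix D uses $O(N^2\log N\,\log(N/\delta))$ states, and the lower bounds remain valid. The error exponent of a dense packing then lies between $c/(M\log M)$ and $C/M$, and $c\log S/S\le R(S)\le C\log^2S/S$.

## VI. Numerical example

In this section, we count the states of three designs on one problem. The numbers come from closed-form expressions, not from simulation.

### A. Model

Each observation consists of three independent coin tosses. Each bias lies in $\{1/4+a/(2N):0\le a<N\}$, where $N=2^J$. Thus $d=3$, $M=N^3$, $D<1/2$, and we may take $L=12$. The *cost* of a design is the limit, as $\delta\to0$, of its number of states divided by $M\log(1/\delta)$. By Theorem 1, every design has cost at least $1/12$.

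### B. Comparison of designs

By Lemma 1, a test whose threshold is midway between biases $2^m$ grid steps apart can be run with $(4N/2^m+o(1))\log(1/\delta)$ states.

An agent that finds the three biases one after another uses $N^3-1$ tests with $m=0$. Its cost is therefore $4N(1-N^{-3})$.

For a star, we pair hypotheses that are adjacent in one coordinate. The log-likelihood ratio within a pair is at most $2/N$, so the argument for (1) gives a cost of at least $N/4$.

The agent of Appendix D, with thresholds at the midpoints of this grid, uses $7\cdot4^m(N-2^m)$ tests in round $m$. Its cost is
$$\frac1{N^3}\sum_{m=0}^{J-1}7\cdot4^m(N-2^m)\frac{4N}{2^m}=\frac{28(N-1)(2N-1)}{3N^2}<\frac{56}{3}.$$

| $N$ | One coordinate at a time | Star (lower bound) | Finest digits first |
|---|---|---|---|
| 16 | 64.0 | 4 | 17.0 |
| 128 | 512.0 | 32 | 18.4 |
| 1024 | 4096.0 | 256 | 18.6 |

The first two costs grow in proportion to the resolution $N$, while the third stays bounded.

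## VII. Conclusions

We have determined, up to a constant factor, the memory needed to test $M$ hypotheses that are not clustered. It depends on the number of hypotheses and on their diameter, and not on their minimum separation. For three or more parameters, the same approach gives the optimal memory for estimation with a given confidence and the minimax rate for squared error.

These results do not give an exact formula like the one of Hellman and Cover. The leading constants remain open, as does the order of the memory for arbitrary clustered sets; Proposition 1 shows that the latter cannot depend on $M$ and $D$ alone. We also leave open the boundary case $s=3$ and one logarithmic factor when $d=2$.

## Appendix

### A. Proof of Theorem 1, part 1

For $\mathsf B\subseteq\Theta$, define the total energy
$$H(\mathsf B)=\sum_{\theta\ne\theta'\in\mathsf B}\bigl(D/\|\theta-\theta'\|\bigr)^s .$$
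Then $H(\mathsf B)=0$ if $|\mathsf B|\le1$, and $H(\mathsf B)\ge2$ otherwise. We first build a module that splits a set in two and nearly halves its energy. We then arrange such modules in a binary tree. Constants in this subsection depend only on $s$ and $d$.

**Lemma 3.** Let $\mathsf B\subseteq\Theta$ have at least two elements, let $n\ge2$ be an integer, and let $0<\eta\le1/3$. There are sets $\mathsf B_0,\mathsf B_1\subseteq\mathsf B$ and a finite-state module that stops almost surely and returns a bit $b$, with the following properties.

1. $H(\mathsf B_0)+H(\mathsf B_1)\le(1/2+4d/n)\,H(\mathsf B)$.
2. For every $\theta\in\mathsf B$, we have $\mathbb P_\theta(\theta\notin\mathsf B_b)\le\eta$.
3. The module has at most $8nD^{-1}W\log(W/\eta)$ states, where $1\le W\le CH(\mathsf B)^{2/(s+1)}$.

*Proof.* Write $H=H(\mathsf B)$.

*a) Choice of intervals.* Let $o_i=\min_{\theta\in\Theta}\theta_i$. A *dyadic interval of level $j\ge0$* in coordinate $i$ is an open interval $(o_i+kD2^{-j},\,o_i+(k+1)D2^{-j})$ with $0\le k<2^j$. Two such intervals in the same coordinate are nested or disjoint.

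For each pair $\theta\ne\theta'$ in $\mathsf B$, choose a coordinate $i$ with $|\theta_i-\theta_i'|=\|\theta-\theta'\|$. Then choose a dyadic interval lying between $\theta_i$ and $\theta'_i$ whose length is in $(\|\theta-\theta'\|/4,\ \|\theta-\theta'\|/2]$. In each coordinate, keep only the chosen intervals that are minimal under inclusion, and call the resulting family $\mathcal I$. Its intervals in any one coordinate are disjoint, and every pair in $\mathsf B$ lies on opposite sides of some member of $\mathcal I$.

The family has at most $d2^j$ intervals of level $j$. Each of them was chosen by a pair at distance less than $4D2^{-j}$, and by the definition of $H$ there are at most $4^sH2^{-js}$ such pairs. Therefore
$$W:=\sum_{I\in\mathcal I}\frac D{|I|}\le\sum_{j\ge0}\min\bigl\{d\,4^j,\ 4^sH\,2^{-j(s-1)}\bigr\}\le CH^{2/(s+1)},$$
where the last step splits the sum at $2^j=H^{1/(s+1)}$. Note also that $1\le|\mathcal I|\le W$.

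*b) Choice of thresholds.* Give each $\theta\in\mathsf B$ the weight $\sum_{\theta'\in\mathsf B\setminus\{\theta\}}(D/\|\theta-\theta'\|)^s$. These weights sum to $H$. Divide each $I\in\mathcal I$, say in coordinate $i$, into $n$ equal open subintervals. The weight of a subinterval is the total weight of the hypotheses whose $i$-th coordinate lies in it. Select a subinterval of least weight, and let $v_I$ be its midpoint.

Call $\theta$ *ambiguous* if one of its coordinates lies in a subinterval selected for that coordinate, and *clear* otherwise. The intervals in each coordinate are disjoint, so the ambiguous hypotheses have total weight at most $dH/n$. Hence the ordered pairs with an ambiguous member contribute at most $2dH/n$ to $H$.

To each $I$, associate the threshold test on $T_i(X_t)$ with threshold $v_I$ and radius
$$K_I=\bigl\lceil n\log(W/\eta)/|I|\bigr\rceil\le2n\log(W/\eta)/|I|.$$
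A clear $\theta$ satisfies $|\theta_i-v_I|\ge|I|/(2n)$. By Lemma 1, the test is then incorrect under $P_\theta$ with probability at most $\eta/W$.

*c) Choice of a parity.* For $\mathcal I'\subseteq\mathcal I$ and a clear $\theta$, let $b(\theta)$ be the parity of the correct answers under $P_\theta$ of the tests in $\mathcal I'$. Let $\mathsf B_b$ consist of all ambiguous hypotheses and of the clear hypotheses with $b(\theta)=b$.

Two distinct clear hypotheses have different correct answers on at least one test. If $\mathcal I'$ is a uniformly random subset, they therefore have equal parities with probability $1/2$. A pair with an ambiguous member is counted at most twice in $H(\mathsf B_0)+H(\mathsf B_1)$. Thus the mean of this sum is at most $H/2+4dH/n$. Fix a subset $\mathcal I'$ for which the sum is at most its mean. This gives property 1.

The module runs the tests of $\mathcal I'$ in a fixed order and returns the parity of their answers. Property 2 is automatic for ambiguous hypotheses, and follows from a union bound for clear ones. The state of the module consists of the current test, its counter, and the running parity. So it has at most $\sum_I4K_I\le8nD^{-1}W\log(W/\eta)$ states. ∎

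*d) The tree of modules.* Define
$$A=\sqrt{H(\Theta)},\qquad k_*=\lceil\log_2A\rceil,\qquad h_k=1+|k-k_*|.$$
Then $A\le2^{k_*}\le2A$ and $\sum_{k\ge0}h_k^{-2}<3$.

Place $\Theta$ at the root of a binary tree, at depth $0$. Split every set at depth $k$ that has at least two elements by Lemma 3, with
$$n=16d\,h_k^2,\qquad\eta=\delta/(3h_k^2).$$
By property 1, the total energy $H_k$ of the sets at depth $k$ satisfies
$$H_k\le A^22^{-k}\prod_{j<k}\Bigl(1+\frac1{2h_j^2}\Bigr)\le5A^22^{-k}.\tag{2}$$
No set is split once $H_k<2$, so the tree is finite.

The agent starts at the root, runs the module of its current node, and moves to the indicated child. At a leaf $\{\theta\}$, it enters an absorbing state with output $\theta$. At an empty leaf, it enters any one of these $M$ absorbing states. By property 2, the true hypothesis is lost along the way with probability at most $\sum_k\delta/(3h_k^2)\le\delta$.

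*e) Counting the states.* Since $s>3$, we can fix $\alpha$ with $2/(s+1)<\alpha<1/2$. By property 3, the module of a set $\mathsf B$ at depth $k$ has at most
$$Ch_k^3\,D^{-1}H(\mathsf B)^\alpha\log(1/\delta)$$
states. For $k\le k_*$, there are at most $2^k$ sets at depth $k$, so concavity and (2) give
$$\sum_{\mathsf B}H(\mathsf B)^\alpha\le2^{k(1-\alpha)}H_k^\alpha\le10A\,2^{-(1-2\alpha)(k_*-k)}.$$
For $k>k_*$, every nonzero energy is at least $1$, so
$$\sum_{\mathsf B}H(\mathsf B)^\alpha\le H_k\le5A\,2^{-(k-k_*)}.$$
The total number of states is therefore at most
$$M+\frac{CA}{D}\log\frac1\delta\;\sum_{k\ge0}h_k^3\,2^{-(1-2\alpha)|k-k_*|}\le M+\frac{CA}D\log\frac1\delta .$$
Since $A\le M\sqrt{\mathcal E_s}$, $\mathcal E_s\ge1$, and $D\le1$, the claim follows. ∎

### B. Proof of Theorem 1, part 2

*a) Reduction to irreducible agents.* By Assumption 2, every agent satisfies
$$e^{-L\|\theta-\theta'\|}Q_\theta(z,z')\le Q_{\theta'}(z,z')\le e^{L\|\theta-\theta'\|}Q_\theta(z,z').\tag{3}$$
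In particular, the set of states reachable from $z_1$ does not depend on $\theta$. Delete the other states, and let the agent return to $z_1$ with probability $\beta>0$ at every step. The new agent is irreducible, and its stationary distribution is $\beta\sum_{t\ge0}(1-\beta)^tQ_\theta^t(z_1,\cdot)$. This tends to $\zeta_\theta$ as $\beta\to0$. For finitely many hypotheses, we may therefore assume irreducibility, at the price of an arbitrarily small increase in the error.

*b) States owned by a hypothesis.* Say that $\theta$ *owns* the state $z$ if $\zeta_\theta(z)>\sum_{\theta'\ne\theta}\zeta_{\theta'}(z)$. Equivalently, under a uniform prior, the posterior probability of $\theta$ given $z$ exceeds $1/2$. A state has at most one owner.

The next lemma is a weighted form of the cut argument of Hellman and Cover [4]. The weights will matter in Appendix D.

**Lemma 4.** Let $\Theta$ be finite with $M\ge2$, and let the agent be irreducible. Suppose that $q_\theta(\theta)>0$ and that, for some $\lambda>0$,
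$$\sum_{\theta'\ne\theta}e^{\lambda\|\theta-\theta'\|}q_{\theta'}(\theta)\le q_\theta(\theta).\tag{4}$$
Then $\theta$ owns at least $\lambda/(2L)$ states.

*Proof.* Write $\rho_{\theta'}=\|\theta-\theta'\|$. Define the *score* $\tau(z)$ as the unique real solution of
$$\sum_{\theta'\ne\theta}e^{\tau(z)\rho_{\theta'}}\zeta_{\theta'}(z)=\zeta_\theta(z).$$
Then $\theta$ owns $z$ exactly when $\tau(z)>0$. Since $q_{\theta'}(\theta)=\sum_z\zeta_{\theta'}(z)g(\theta\mid z)$, condition (4) implies that some state has score at least $\lambda$. Some state has score at most $0$, because otherwise summing over $z$ would give $M-1<1$. So it suffices to show that consecutive values $\tau'<\tau$ of the score differ by at most $2L$.

Let $\mathsf U=\{z:\tau(z)\ge\tau\}$, and let $F_{\theta'}>0$ be the stationary flow out of $\mathsf U$ under $P_{\theta'}$. By Lemma 2, this is also the flow into $\mathsf U$. For $z\in\mathsf U$, inequality (3) gives
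$$\sum_{\theta'\ne\theta}e^{(\tau-L)\rho_{\theta'}}\zeta_{\theta'}(z)Q_{\theta'}(z,z')\le\zeta_\theta(z)Q_\theta(z,z').$$
For $z\notin\mathsf U$, it gives
$$\sum_{\theta'\ne\theta}e^{(\tau'+L)\rho_{\theta'}}\zeta_{\theta'}(z)Q_{\theta'}(z,z')\ge\zeta_\theta(z)Q_\theta(z,z').$$
Sum the first inequality over the transitions that leave $\mathsf U$, and the second over those that enter it. We obtain
$$\sum_{\theta'\ne\theta}e^{(\tau-L)\rho_{\theta'}}F_{\theta'}\le F_\theta\le\sum_{\theta'\ne\theta}e^{(\tau'+L)\rho_{\theta'}}F_{\theta'}.$$
Hence $\tau-L\le\tau'+L$. ∎

*c) Summing over the hypotheses.* Consider an irreducible agent with error at most $\delta$. Let $b_\theta=\sum_{\theta'\ne\theta}q_{\theta'}(\theta)$. These numbers are positive, and $\sum_\theta b_\theta\le M\delta$.

Set $\lambda_\theta=D^{-1}\log((1-\delta)/b_\theta)$. If $\lambda_\theta>0$, then (4) holds with $\lambda=\lambda_\theta$. So in all cases $\theta$ owns at least $\lambda_\theta/(2L)$ states. By Jensen's inequality,
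$$S\ge\frac1{2LD}\sum_\theta\log\frac{1-\delta}{b_\theta}\ge\frac M{2LD}\log\frac{1-\delta}\delta .$$
The right side is continuous in $\delta$, so step a) extends the bound to all agents. ∎

### C. Proof of Proposition 1

*a) The hypothesis set.* Use the alphabet $\{0,1,2,3\}$, so that $d=3$. For a large integer $n$, take a regular grid of $n^3$ points in $[0.05,0.1]^3$. Let $K=\lceil n^{6/(s+1)}\rceil\le n^3$, and add the $K$ distributions
$$P_u(x)=\frac{e^{u\mathbb 1\{x=1\}}}{3+e^u},\qquad u\in\{1/K,2/K,\dots,1\}.$$
Then $M\asymp n^3$, and both $L$ and $1/D$ are bounded.

We bound the sum of $\|\theta-\theta'\|^{-s}$ over the three kinds of pairs.

- Pairs of grid points contribute at most $Cn^3\sum_{j\le n}j^2(n/j)^s=O(n^6)$, since $s<3$.
- Pairs of added points contribute at most $CK\sum_{j\ge1}(K/j)^s=O(K^{s+1})=O(n^6)$, since $s>1$.
- Mixed pairs are at distance at least $0.15$ and contribute $O(n^6)$.

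So $\mathcal E_s$ is bounded.

*b) The lower bound.* We use the polynomial form of the stationary distribution, as Leighton and Rivest do in [12]. By step a) of Appendix B, we may take the agent to be irreducible. Under $P_u$, every transition probability equals $(a+a'e^u)/(3+e^u)$ for some $a,a'\ge0$. By Lemma 2, there are coefficients $w(z,k)\ge0$ such that $\zeta_u$ is the $z$-marginal of the distribution
$$\nu_u(z,k)\propto w(z,k)e^{ku},\qquad 0\le k\le S-1.$$

Let $m(u)\in[0,S-1]$ be the mean of $k$ under $\nu_u$. For consecutive hypotheses $u$ and $u'=u+1/K$,
$$\mathrm{KL}(\nu_u\|\nu_{u'})+\mathrm{KL}(\nu_{u'}\|\nu_u)=\frac{m(u')-m(u)}K.$$
The output $P_u$ has probability at least $1-\delta$ under $P_u$ and at most $\delta$ under $P_{u'}$. By data processing, the left side is at least $2(1-2\delta)\log((1-\delta)/\delta)$. Summing over consecutive pairs gives
$$S-1\ge2K(K-1)(1-2\delta)\log\frac{1-\delta}\delta\ge cM^{4/(s+1)}\log\frac1\delta.\qquad∎$$

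### D. Proof of Theorem 2

The construction is valid for every $d\ge2$. The condition $d\ge3$ enters only when we sum over the rounds.

*a) The agent.* Let $J=\lceil\log_2N\rceil$. For $0\le m<J$, define
$$\ell_m=\log\frac{d\,4^{J-m}}\delta,\qquad\kappa_m=\begin{cases}1/(2d),&m=0,\\2^m/8,&m\ge1,\end{cases}\qquad K_m=\Bigl\lceil\frac{N\ell_m}{2\kappa_m}\Bigr\rceil .$$
The agent has registers $r_1,\dots,r_d$, which are initially $0$. In each round $m=0,\dots,J-1$, it performs the following *scan* for $i=1,\dots,d$.

1. Set $b\leftarrow r_i$.
2. If $b+2^m\ge N$, go to step 4.
3. Run the threshold test on $T_i(X_t)$ with threshold $(b+2^{m-1}+1/2)/N$ and radius $K_m$. If it answers $1$, set $b\leftarrow b+2^m$ and return to step 2.
4. Set $r_i\leftarrow b\bmod2^{m+1}$ and discard $b$.

After the last round, it stops and outputs $\hat\theta_i=(r_i+1/2)/N$.

*b) Correctness.* Put $y_i=N\theta_i-1/2\in[-1/2,N-1/2]$, so that the test in step 3 compares $y_i$ with $b+2^{m-1}$. Say that a test *fails* if these two numbers differ by at least $\kappa_m$ and the answer is incorrect. By Lemma 1, a test in round $m$ fails with conditional probability at most $e^{-\ell_m}$. The round runs at most $d2^{J-m}$ tests. Hence some test fails with probability at most $\delta\sum_m2^{m-J}<\delta$.

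Suppose that no test fails, and let $a_i$ be the final value of $b$ in the scan of coordinate $i$ in round $0$. Either $a_i=0$ or the test at $a_i-1/2$ answered $1$. Either $a_i=N-1$ or the test at $a_i+1/2$ answered $0$. Therefore
$$|y_i-a_i|\le\frac12+\frac1{2d}\le\frac34.\tag{5}$$

We claim that $r_i=a_i\bmod2^{m+1}$ after round $m$. This holds for $m=0$. If it holds after round $m-1$, then every value of $b$ in round $m$ is congruent to $a_i$ modulo $2^m$. So $b+2^{m-1}$ is at distance at least $2^{m-1}$ from $a_i$. By (5), the numbers $y_i$ and $a_i$ lie on the same side of it, and $y_i$ is at distance at least $2^{m-1}-3/4\ge\kappa_m$. All tests in the scan are therefore correct, and the scan ends with $b=a_i$. This proves the claim.

Since $2^J\ge N$, the agent ends with $r_i=a_i$, and (5) gives the stated accuracy.

*c) Number of states.* During a scan, the state consists of $m$, $i$, the other $d-1$ registers, the value $b\in\{0,\dots,N-1\}$, and the counter. In round $m$, each register takes at most $u_m=\min\{2^{m+1},N\}$ values.

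For $m\ge1$, we have $K_m\le5N\ell_m/2^m\le10N\ell_m/u_m$. So round $m$ uses at most
$$d\cdot u_m^{d-1}\cdot N\cdot2K_m\le20\,dN^2u_m^{d-2}\ell_m\tag{6}$$
states. In round $0$, the registers after the $i$-th are still $0$. That round uses at most $2^d\cdot N\cdot2K_0$ states with $K_0\le\frac54dN\ell_0$, which is also within the right side of (6).

With $j=J-m$, we have $u_m\le N\min\{1,2^{2-j}\}$. For $d\ge3$, the total number of states, including the $N^d$ absorbing ones, is thus at most
$$N^d+20\,dN^d\sum_{j\ge1}\min\{1,2^{2-j}\}\Bigl(\log\frac d\delta+j\log4\Bigr)\le C\,dN^d\log\frac d\delta .$$
For $d=2$, the sum of (6) over the rounds is $O(N^2J\ell_0)$, as stated in Remark 2.

*d) Number of observations.* A scan in round $m$ uses fewer than $n_m=N/2^m$ thresholds, spaced $1/n_m$ apart, and uses each at most once. For every integer $k\ge0$, at most two of them have a distance from $\theta_i$ in $[k/n_m,(k+1)/n_m)$. By Lemma 1, the mean duration of the scan is at most
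$$2K_m^2+2K_mn_m(1+\log n_m)\le4K_m^2,$$
because $1+\log n_m\le\ell_m$ and $n_m\ell_m\le K_m$. Summing over $i$ and $m$ gives $O(d^3N^2\ell_0^2)$. This completes the proof of part 1.

*e) Bounds on $S(\varepsilon,\delta)$.* The upper bound is part 1 with $N=\lceil1/\varepsilon\rceil$. For the lower bound, restrict $\theta$ to a grid of spacing $3\varepsilon$ inside the cube, and round the output to the nearest grid point. This gives a test of $M\ge c\varepsilon^{-d}$ hypotheses with error at most $\delta$, to which part 2 of Theorem 1 applies.

*f) Bounds on $R(S)$.* Part 1 with $\delta=N^{-2}$ gives squared error $O(N^{-2})$ with $O(N^d\log N)$ states. Taking $N$ of order $(S/\log S)^{1/d}$ proves the upper bound.

For the lower bound, suppose that an $S$-state agent has worst-case squared error less than $\varepsilon^2$, where $\varepsilon$ is small. Restrict $\theta$ to a grid of spacing $\Delta=8\varepsilon$ inside the cube, which has $M\ge c\varepsilon^{-d}$ points. By step a) of Appendix B, we may assume that the agent is irreducible. Round its output to the nearest grid point, which at most doubles the distance to the true parameter. Then, for every grid point $\theta'$,
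$$\sum_\theta q_{\theta'}(\theta)\frac{\|\theta-\theta'\|^2}{\Delta^2}\le\frac{4\varepsilon^2}{\Delta^2}=\frac1{16}.$$
In particular, $q_\theta(\theta)\ge15/16$ for every $\theta$. Summing over $\theta'$ and applying Markov's inequality shows that at least half of the grid points $\theta$ satisfy
$$\sum_{\theta'\ne\theta}q_{\theta'}(\theta)\frac{\|\theta-\theta'\|^2}{\Delta^2}\le\frac18.\tag{7}$$

Let $\lambda=2\log(1/\Delta)$. The function $x\mapsto\lambda x-2\log(x/\Delta)$ is convex, is at most $2/e$ at $x=\Delta$, and equals $0$ at $x=1$. Hence $e^{\lambda x}\le3x^2/\Delta^2$ on $[\Delta,1]$. For every $\theta$ that satisfies (7), it follows that
$$\sum_{\theta'\ne\theta}e^{\lambda\|\theta-\theta'\|}q_{\theta'}(\theta)\le\frac38<q_\theta(\theta).$$
By Lemma 4, each such $\theta$ owns at least $\log(1/\Delta)/L$ states. Therefore
$$S\ge\frac M{2L}\log\frac1\Delta\ge c\,\varepsilon^{-d}\log\frac1\varepsilon .$$
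For large $S$, this inequality fails at $\varepsilon=c'(\log S/S)^{1/d}$ if the constant $c'$ is small enough. Hence $R(S)\ge c'^2(\log S/S)^{2/d}$. ∎
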